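# A One-Step Hardness Proof for Robust Discrete Optimization with Correlated Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertsimas and Sim proved that shortest path, minimum spanning tree, assignment and resource scheduling problems become NP-hard when the costs range over a general ellipsoid. Their proof transforms two-scenario min-max problems, whose hardness has to be established separately for each class. We prove the theorem by one reduction from Exact Cover, consisting of a single identity that serves all the classes. The covariance matrix is positive definite and has small integer entries, so the hardness is strong. Since the term "resource scheduling" is not defined in their paper, we cover both single-machine sequencing and resource allocation. For completeness, we also derive their decomposition theorem for uncorrelated costs by the standard interchange of two minima.

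## 1 Introduction

Ellipsoids are a standard model of uncertain data, and linear programs remain tractable under them (Ben-Tal and Nemirovski [1]). Bertsimas and Sim [2] showed that discrete problems behave differently. Their Theorem 1, which we take as their main result, states that four classes of polynomially solvable problems have NP-hard robust counterparts when the costs are correlated. Their Theorem 2 is a positive complement for uncorrelated costs.

The hardness proof in [2] has two layers. The first is imported from Kouvelis and Yu [6], who show, problem by problem, that minimizing the larger of two linear costs is NP-hard. The second rewrites this maximum as an average plus an absolute value, which is the robust objective for a covariance matrix of rank one. The proof is short on the page because the first layer is quoted. Its ellipsoid is a line segment, whereas the uncertainty set in [2] is defined through the inverse of the covariance matrix.

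Direct arguments are known in particular settings. Buchheim and Kurtz [3] survey the area, including strong NP-hardness for unconstrained binary optimization. Rostami et al. [11] prove hardness results for quadratic shortest paths, including the convex case. Makarychev, Ovsiankin and Tani [9] reduce the closest vector problem to finding a path whose vector-valued cost has least norm. Mannor and Tsitsiklis [10] encode Subset Sum as a zero-variance condition in a Markov decision process.

We show that the two-scenario layer can be removed, and with it the need for a separate reduction in each class. The paper contains the following.

**(a)** We prove Theorem 1 of [2] from the NP-completeness of Exact Cover alone. The whole input goes into one covariance matrix, given by the same formula for every class. The nominal instance depends only on the size of the input, and we need only check that its solutions have equal cardinality and allow enough independent choices. No weighted gadgets are built, and no unwanted solutions have to be excluded.

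**(b)** We show that the same identity handles three separate variants: nonnegative costs throughout the ellipsoid, covariance matrices of rank one, and hardness of approximation when costs in the ellipsoid may be negative. It also handles sequencing when only the processing times are uncertain.

**(c)** We derive Theorem 2 of [2] in a few lines. That argument is standard, and we do not claim to have simplified it beyond its known form.

The ingredients of (a) are classical. Squaring the residual of a linear system is the usual penalty method of binary optimization (Hammer and Rudeanu [4]; see Lucas [8] for Exact Cover). Chains of two-way choices already appear in the shortest path reduction of [6], and the idea of testing for minimum variance or norm is present in [9, 10]. Our contribution is their combination into one short proof of the entire theorem. We do not know of an earlier account of this proof, although an argument so elementary may be folklore. We claim no priority for the strengthened conclusions in individual classes.

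**Structure of the paper.** Section 2 states the problem and gives the complete hardness proof. Section 3 treats the variants, Section 4 treats uncorrelated costs, and Section 5 concludes.

## 2 Formulation and Hardness for Correlated Costs

A nominal problem asks for the minimum of $c'x$ over a set $X\subseteq\{0,1\}^n$. Given a positive definite matrix $\Sigma$ and a radius $\Omega>0$, let the cost vector range over

$$
C=\{c+s:\ \|\Sigma^{-1/2}s\|_2\le\Omega\}.
$$

By the Cauchy–Schwarz inequality, minimizing the worst-case cost is the problem

$$
\begin{array}{rl}
\text{minimize} & c'x+\Omega\sqrt{x'\Sigma x}\\
\text{subject to} & x\in X.
\end{array}\tag{1}
$$

As in [2], Problem (1) also makes sense for singular positive semidefinite $\Sigma$. We write $e$ for a vector of ones of the appropriate dimension.

Paths, trees and assignments are represented by their incidence vectors. The term "resource scheduling" in [2] refers to the problems of [6], and we cover both of its natural readings:

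- In *sequencing*, $x_{jt}=1$ means that job $j$ takes position $t$ on a single machine.
- In *allocation*, a prescribed number of units of a resource is distributed among activities, at most one unit to each, and $x_j=1$ means that activity $j$ receives a unit.

The only result we use is Karp's theorem [5] that the following problem is NP-complete.

> **Exact Cover.** Given $A\in\{0,1\}^{r\times m}$ and $b=e$, decide whether $Ay=b$ for some $y\in\{0,1\}^m$.

**Theorem 1** *Fix a rational $\Omega>0$. Problem (1) is NP-hard for each of the following nominal problems: shortest path, minimum spanning tree, minimum cost assignment, and resource scheduling (sequencing or allocation). It is strongly NP-hard, even when $c=e$ and $\Sigma$ is a positive definite integer matrix.*

**Proof:** Let $(A,b)$ be an instance of Exact Cover with $m$ columns. Each class contains a feasible set $X$ with the following property.

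> **(P)** Every $x\in X$ has the same number $k\ge1$ of ones, and some $m$ marked coordinates take all $2^m$ patterns as $x$ ranges over $X$.

- *Paths and trees.* Glue $m$ four-cycles into a chain at opposite corners, and mark one edge of each. A path between the two ends takes either side of each cycle, so $k=2m$. A spanning tree omits any one edge of each cycle, so $k=3m$.
- *Assignment and sequencing.* Take $2m$ jobs and $2m$ positions, so $k=2m$, and mark the variables $x_{2i,2i}$. Every pattern arises from the identity permutation by swapping some of the pairs $\{2i-1,2i\}$.
- *Allocation.* Take $k=m$ units and $2m$ activities, and mark the first $m$. Leftover units go to the others.

List the marked coordinates first, and pad $A$ with zero columns so that it has $n$ columns. By (P), an exact cover exists if and only if $Ax=b$ for some $x\in X$. Set

$$
c=e,\qquad B=kA-be',\qquad \Sigma=I+B'B. \tag{2}
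$$

Every $x\in X$ satisfies $e'x=x'x=k$. Hence $Bx=k(Ax-b)$, and

$$
c'x+\Omega\sqrt{x'\Sigma x}\;=\;k+\Omega\sqrt{k+k^2\|Ax-b\|_2^2}. \tag{3}
$$

If $Ax=b$, this is at most $(1+\Omega)k$. Otherwise $\|Ax-b\|_2\ge1$, and it exceeds $(1+\Omega)k$. The optimal value of Problem (1) therefore decides Exact Cover. Finally, $\Sigma$ is positive definite, its order is $n\le 4m^2$, and its entries are integers of absolute value at most $1+rk^2$, where $k\le3m$. ■

## 3 Variants of the Reduction

This section is not needed for Theorem 1. We first record what small changes to (2) give.

**Corollary 1** *Fix a rational $\Omega>0$. Each of the following statements holds, separately, for every class in Theorem 1.*

**(a)** *Problem (1) is strongly NP-hard even when $\Sigma$ is positive definite and every cost vector in $C$ is nonnegative.*

**(b)** *Problem (1) is NP-hard even when $c=e$ and $\Sigma$ has rank at most one.*

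**(c)** *Let $p$ be a polynomial with nonnegative integer coefficients. Unless $P=NP$, no polynomial time algorithm approximates Problem (1) within a factor $2^{p(n)}$, even when $c=e$ and $\Sigma$ is positive definite. Here $C$ may contain vectors with negative entries.*

**Proof:** (a) Take $c=\gamma e$ with $\gamma=\Omega\max_j\Sigma_{jj}$. This changes (3) by a constant. Since $\Sigma_{jj}\ge1$, every deviation satisfies $|s_j|\le\Omega\sqrt{\Sigma_{jj}}\le\gamma$.

(b) Start from Subset Sum, in which $A$ is a single row of integers and $b$ is an integer. This problem is also NP-complete [5]. With $\Sigma=B'B$, the objective is $k+\Omega k|Ax-b|$, which equals $k$ exactly when $Ax=b$.

(c) Take $\Sigma=I+L^2B'B$, where $L=\lceil 2^{p(n)}(1+\Omega)/\Omega\rceil$ has polynomially many bits. The objective is at most $(1+\Omega)k$ when $Ax=b$, and exceeds $\Omega Lk\ge2^{p(n)}(1+\Omega)k$ otherwise. An approximate solution thus gives an exact cover whenever one exists. ■

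**Remark:** Allocation is also hard if part of the resource may stay unused, that is, if the constraint is $e'x\le k$. Keep $\Sigma$ as in (2) and take $c=-\gamma e$ with $\gamma=\Omega k+1$. A solution with $e'x<k$ has value at least $-\gamma(k-1)>(\Omega-\gamma)k$. A solution with $e'x=k$ has value at most $(\Omega-\gamma)k$ exactly when $Ax=b$.

In sequencing, one may prefer to place the ellipsoid on the processing times instead of the job-position costs. For a sequence of $N$ jobs, let $\pi_j$ be the number of jobs from job $j$ to the end, inclusive. Then $\pi$ is a permutation of $(1,\dots,N)$, and processing times $\tau$ give total completion time $\tau'\pi$. The robust problem is Problem (1), with $x$ replaced by $\pi$ and with $c$ the nominal processing times.

**Proposition 1** *For fixed rational $\Omega>0$, minimizing the worst-case total completion time on one machine, with processing times in an ellipsoid, is strongly NP-hard. This holds even when $\Sigma$ is positive definite and all processing times in the ellipsoid are nonnegative.*

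**Proof:** Given an Exact Cover instance $(A,b)$ with $m$ columns, take $N=2m$. Let $M\pi=h$ denote the linear system

$$
\pi_{2i-1}+\pi_{2i}=4i-1\quad(i=1,\dots,m),\qquad Ay=b,\quad\text{where } y_i=\pi_{2i}-(2i-1).
$$

By induction on $i$, a permutation satisfies the first $m$ equations exactly when $\{\pi_{2i-1},\pi_{2i}\}=\{2i-1,2i\}$ for all $i$. For these permutations, $y$ ranges over $\{0,1\}^m$. So some permutation solves the system if and only if an exact cover exists.

The numbers $k=e'\pi$ and $q=\pi'\pi\le k^2$ do not depend on $\pi$. Set $B=kM-he'$, $\Sigma=I+B'B$ and $c=\gamma e$, with $\gamma$ as in the proof of Corollary 1(a). The objective is

$$
\gamma k+\Omega\sqrt{q+k^2\|M\pi-h\|_2^2},
$$

which is at most $(\gamma+\Omega)k$ exactly when $M\pi=h$. All the data are polynomially bounded. ■

## 4 Structural Results for Uncorrelated Costs

When $\Sigma=\mathrm{diag}(d)$, Problem (1) is the case $f(w)=\Omega\sqrt w$ of

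$$
G^*=\min_{x\in X}\ c'x+f(d'x), \tag{4}
$$

where $d\ge0$, $d\ne0$, and $f$ is concave on $[0,e'd]$. Let $W=\{d'x:\ x\in\{0,1\}^n\}$. A *short chord* is the affine function that agrees with $f$ at two consecutive points of $W$. For any affine function $\ell$,

$$
Z(\ell)=\min_{x\in X}\ c'x+\ell(d'x)
$$

is the value of a nominal problem plus a constant.

**Theorem 2** *Let $\mathcal L$ be either of the following families.*

**(a)** *For each $w\in W$, one line $v\mapsto f(w)+\eta(w)(v-w)$, where $\eta(w)$ is a supergradient of $f$ at $w$. At $w=0$, where no supergradient need exist, the short chord starting at $0$ may be used instead.*

**(b)** *A set of $\lceil|W|/2\rceil$ short chords whose endpoints cover $W$.*

*Then $G^*=\min_{\ell\in\mathcal L}Z(\ell)$, and any optimal solution of a subproblem attaining this minimum is optimal for Problem (4).*

**Proof:** Every line in $\mathcal L$ is at least $f$ on $W$. For supergradients this is the definition. For a short chord it follows from concavity, since no point of $W$ lies strictly between its endpoints. At each point of $W$, some line in $\mathcal L$ equals $f$. Therefore

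$$
G^*=\min_{x\in X}\ \min_{\ell\in\mathcal L}\ \{c'x+\ell(d'x)\}=\min_{\ell\in\mathcal L}Z(\ell).
$$

If $(x,\ell)$ attains this minimum, then $c'x+f(d'x)\le c'x+\ell(d'x)=G^*$. ■

Part (a) is Theorem 2 of [2], whose proof checks the two inequalities behind this interchange separately. Part (b) needs no derivatives and no exception at zero. Letting one subproblem serve two neighboring values parallels the saving obtained by Lee and Kwon [7] for budgeted uncertainty.

For example, suppose $d_j=\sigma^2$ on a nonempty set $J$ of uncertain components and $d_j=0$ elsewhere. Then $|W|=|J|+1$. Part (a) gives the $|J|+1$ nominal problems of [2], and part (b) gives $\lfloor|J|/2\rfloor+1$. As in [2], these are counts of nominal problems whose costs may be irrational.

## 5 Conclusions

When all feasible solutions have the same cardinality, a covariance matrix can penalize the violation of any system of linear equations. Paths, trees, assignments and schedules all offer enough independent binary choices for such a system to express Exact Cover, and this gives the hardness theorem of Bertsimas and Sim in one step. The argument relies on correlation. It does not address the complexity question for general diagonal $\Sigma$ raised in [2].

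## References

[1] Ben-Tal, A., A. Nemirovski (1999): Robust solutions of uncertain linear programs, *Oper. Res. Lett.* 25, 1–13.

[2] Bertsimas, D., M. Sim (2004): Robust discrete optimization under ellipsoidal uncertainty sets, manuscript, March 2004.

[3] Buchheim, C., J. Kurtz (2018): Robust combinatorial optimization under convex and discrete cost uncertainty, *EURO J. Comput. Optim.* 6, 211–238.

[4] Hammer, P. L., S. Rudeanu (1968): *Boolean Methods in Operations Research and Related Areas*, Springer, Berlin.

[5] Karp, R. M. (1972): Reducibility among combinatorial problems, in Miller, R. E., Thatcher, J. W., eds., *Complexity of Computer Computations*, Plenum, New York, 85–103.

[6] Kouvelis, P., G. Yu (1997): *Robust Discrete Optimization and Its Applications*, Kluwer Academic Publishers.

[7] Lee, T., C. Kwon (2014): A short note on the robust combinatorial optimization problems with cardinality constrained uncertainty, *4OR* 12, 373–378.

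[8] Lucas, A. (2014): Ising formulations of many NP problems, *Frontiers in Physics* 2, article 5.

[9] Makarychev, Y., M. Ovsiankin, E. Tani (2024): Approximation algorithms for $\ell_p$-shortest path and $\ell_p$-group Steiner tree, arXiv:2404.17669.

[10] Mannor, S., J. N. Tsitsiklis (2011): Mean-variance optimization in Markov decision processes, arXiv:1104.5601.

[11] Rostami, B., A. Chassein, M. Hopf, D. Frey, C. Buchheim, F. Malucelli, M. Goerigk (2018): The quadratic shortest path problem: complexity, approximability, and solution methods, *European J. Oper. Res.* 268, 473–485.
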